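\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\arraystretch}{1.35}

\title{A Short Proof of Global Lipschitz Stability in Bayesian Sequential Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Gorodetsky proved that the prior-to-posterior map is pointwise globally Lipschitz in the total variation, Hellinger, and $1$-Wasserstein distances, for inverse problems, state estimation, and parameter-state estimation. We prove all nine cases in about a page. The proof writes Bayes' rule with its denominator cleared and makes one choice of test functions for each distance. It never estimates the difference between two evidences, and it needs no auxiliary lemma.

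The shorter argument also gives better constants. The factor $2$ in the Hellinger bound becomes $\sqrt2$, and the diameter term in the Wasserstein bound is halved. For inverse problems, neither can be reduced further. A variant of the argument removes the factor $2^{k-j}$ from the Hellinger bounds on the learning error of approximate methods, leaving a single factor $\sqrt2$.
\end{abstract}

\section{Introduction}

A sequential Bayesian method reuses its own output, so an error made at one step enters the next step as an error in the prior. In Bayesian sequential learning (BSL), the exact posteriors satisfy $P_k=F_k(P_{k-1})$, where the map $F_k$ assimilates the observation $y_k$. A practical method holds an approximation $Q_{k-1}$ and returns an approximation $Q_k$ of $Q_k^*=F_k(Q_{k-1})$. To control the \emph{learning error} $d(P_k,Q_k)$, one must know how much $F_k$ can enlarge the distance between two priors, including priors that are far apart.

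The main theorem of \citet[Theorem~14]{WG} provides this information:
\begin{equation}\label{eq:goal}
d(F_k\mu,F_k\mu')\le K(\mu)\,d(\mu,\mu')\qquad\text{for all admissible priors }\mu,\mu'.
\end{equation}
Because $K$ does not depend on $\mu'$, this property is called \emph{pointwise global Lipschitz continuity}. The theorem covers three distances and three problems: inverse problems (IP), state estimation (SE), and parameter-state estimation (PS).

The difficulty is that the two posteriors have different normalizing constants, or \emph{evidences}, and the evidence of $\mu'$ may be arbitrarily small. The original proof splits the posterior difference into a change of numerator and a change of evidence, and estimates both. It takes nine propositions, together with two supporting propositions and their lemmas. This suggests two questions.

\medskip
\noindent\textbf{QUESTION 1 (direct proof)}: Can \eqref{eq:goal} be proved for the three problems at once, without comparing the two evidences?

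\smallskip
\noindent\textbf{QUESTION 2 (sharpness)}: Are the constants produced by the splitting necessary?

\subsection{Contributions}
\begin{enumerate}
\item (\textbf{A short proof at full strength}) Theorem~\ref{thm:main} contains all nine cases of \eqref{eq:goal}, with hypotheses no stronger and constants no larger than the original ones. Beyond basic integration theory, its proof uses only the dual formula for $W_1$, which the original proof also uses.
\item (\textbf{Sharp constants}) The Hellinger and Wasserstein constants improve. Two examples show that all three constants are optimal for inverse problems.
\item (\textbf{Learning error}) Theorem~\ref{thm:error} recovers and strengthens both sets of learning error bounds of \citet[Theorem~16]{WG}.
\end{enumerate}

\subsection{Related work}

\subsubsection{Posterior stability in Bayesian learning}

\paragraph{Posterior stability in inverse problems}
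\citet{Sprungk} proves a global bound in total variation (TV) and local bounds in the Hellinger and Wasserstein distances, using the splitting described above. \citet{CL} give upper and lower bounds in which the difference of the evidences appears explicitly. The closest work to ours is \citet{WG}, to whom the stability theorem and its hypotheses are due. Their Hellinger proof rests on a normalization lemma adapted from \citet{CD} and \citet{ZC}. Their Wasserstein proof extends Sprungk's product estimate for Lipschitz constants to dynamical models. Our inequality \eqref{eq:product} is that estimate, written once for all three problems.

\paragraph{Posterior stability in state estimation problems}
Two of our tools are standard in the theory of Feynman--Kac models: writing the update as a normalized positive operator, and centering a test function at a posterior mean \citep{DM,DHW}. That literature also contains TV estimates without a factor $2$; see, for example, \citet[Lemma~6]{GDM}. We therefore claim no novelty for identity \eqref{eq:center} or for the TV argument.

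Our Hellinger test function is the optimizer in the classical variational formula for the Hellinger affinity; see \citet{Alberti} and, for general $f$-divergences, \citet{NWJ}. What we add is the observation that these choices of test functions eliminate the evidence comparison from the Hellinger and Wasserstein proofs, and that they give the optimal constants.

\subsubsection{Error analyses for approximate methods}
\citet{WG} bound the learning error by iterating \eqref{eq:goal}. We use their recursion, but in the Hellinger case we run it in the sine distance, a metric known from quantum information \citep{Rastegin}. Under further conditions on the model, \citet{DG} obtain time-uniform bounds in the TV and Kolmogorov distances. The bounds considered here are not uniform in time.

\subsection{Organization of the paper}
Section~\ref{sec:background} puts the three problems in a common form, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} shows that the constants are sharp, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:compare} compares the theorem with the original one. The proofs are in Appendices~\ref{app:main} and~\ref{app:error}.

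\section{Background}\label{sec:background}

\subsection{Notation}
Throughout, $(E,d_E)$ is a Polish metric space and all functions are measurable. We write $\mu(f)=\int f\,d\mu$, $\Lip(f)$ for the best Lipschitz constant of $f$, and $\vee$ for the maximum. In $[0,\infty]$ we use the conventions $1/0=\infty$, $1/\infty=0$, and $0\cdot\infty=0$.

\subsection{Distances for probability measures}
Let the probability measures $\mu,\mu'$ have densities $p,p'$ with respect to a measure $\nu$. Their \emph{affinity} is $B(\mu,\mu')=\nu(\sqrt{pp'})$, which does not depend on the choice of $\nu$. The TV and Hellinger distances are given by
\[
d_{TV}(\mu,\mu')=\sup_A\,\bigl(\mu(A)-\mu'(A)\bigr),\qquad
d_H^2(\mu,\mu')=\tfrac12\,\nu\bigl((\sqrt p-\sqrt{p'})^2\bigr)=1-B(\mu,\mu').
\]
The $1$-Wasserstein distance $W_1(\mu,\mu')$ is the infimum of $\int d_E\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\mu'$. For measures with finite first moments, and so for all probability measures when $E$ is bounded, Kantorovich--Rubinstein duality \citep[Remark~6.5]{Villani} states that
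\begin{equation}\label{eq:KR}
W_1(\mu,\mu')=\sup_{\Lip(f)\le1}\bigl(\mu(f)-\mu'(f)\bigr).
\end{equation}

\subsection{Problem statement}
We fix the step $k$ and the observation $y_k$, and drop both from the notation. Let $h\ge0$ be the likelihood of that observation and $T\ge0$ the transition density. The unnormalized posterior $\tilde F\mu$ of a prior $\mu$ is defined as follows.
\begin{itemize}
\item \textbf{Inverse problems.} Here $E=\X$ and $\tilde F\mu(dx)=h(x)\,\mu(dx)$.
\item \textbf{State estimation.} Here $E=\X$ and, with $\xi$ denoting the new state,
\[
\tilde F\mu(d\xi)=h(\xi)\Bigl(\int T(\xi,x)\,\mu(dx)\Bigr)d\xi.
\]
\item \textbf{Parameter-state estimation.} Here $E=\X\times\W$, the prior has a Lebesgue density $\pi$, and
\[
\tilde F\mu(d\xi,dw)=h(\xi,w)\Bigl(\int T(\xi,x,w)\,\pi(x,w)\,dx\Bigr)d\xi\,dw.
\]
\end{itemize}
The evidence is $Z(\mu)=\tilde F\mu(E)$. We call $\mu$ \emph{admissible} if $0<Z(\mu)<\infty$, and its posterior is then $F\mu=\tilde F\mu/Z(\mu)$.

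\subsection{Unified framework for the three problems}
Given a $\sigma$-finite measure $m$, a weight $\ell\ge0$, and an $E$-valued map $\Phi$, define
\[
Lf(z)=\int \ell(\xi,z)\,f(\Phi(\xi,z))\,m(d\xi),\qquad z\in E,\qquad\text{and}\qquad g=L1.
\]
The three problems correspond to the following choices.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Problem & $z$ & $m$ & $\ell(\xi,z)$ & $\Phi(\xi,z)$\\ \hline
IP & $x$ & a unit point mass & $h(x)$ & $x$\\ \hline
SE & $x$ & $d\xi$ & $h(\xi)\,T(\xi,x)$ & $\xi$\\ \hline
PS & $(x,w)$ & $d\xi$ & $h(\xi,w)\,T(\xi,x,w)$ & $(\xi,w)$\\ \hline
\end{tabular}
\end{center}
In each row, Tonelli's theorem gives $\tilde F\mu(f)=\mu(Lf)$. Hence $Z(\mu)=\mu(g)$, and Bayes' rule reads
\begin{equation}\label{eq:bayes}
Z(\mu)\,F\mu(f)=\mu(Lf).
\end{equation}
This holds for every $f:E\to[0,\infty]$ and, when $g$ is bounded, for every bounded real $f$.

\section{Main results}\label{sec:main}

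\subsection{Assumptions}
The TV and Hellinger bounds need one assumption.

\begin{assumption}[\textbf{Bounded likelihood}]\label{as:1}
$C:=\sup_{z\in E}g(z)<\infty$.
\end{assumption}

The Wasserstein bound needs the following one instead.

\begin{assumption}[\textbf{Lipschitz model on a bounded space}]\label{as:2}
The space $E$ has diameter $D<\infty$, and there are constants $\Lambda,a\in[0,\infty)$ such that, for all $z,z'\in E$,
\[
\int|\ell(\xi,z)-\ell(\xi,z')|\,m(d\xi)\le\Lambda\,d_E(z,z'),\qquad
\sup_\xi d_E\bigl(\Phi(\xi,z),\Phi(\xi,z')\bigr)\le a\,d_E(z,z').
\]
\end{assumption}

\begin{remark}\label{rem:C}
If an admissible prior $\mu$ exists, Assumption~\ref{as:2} implies Assumption~\ref{as:1}. Indeed, $g(z)\le g(z')+D\Lambda$, and integrating against $\mu(dz')$ gives $C\le Z(\mu)+D\Lambda$.
\end{remark}

Appendix~\ref{app:compare} checks that the hypotheses of \citet{WG} imply these assumptions.

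\subsection{Pointwise global Lipschitz continuity of the prior-to-posterior map}

\begin{theorem}[\textbf{Global stability of the posterior}]\label{thm:main}
In any of the three problems, let $\mu,\mu'$ be admissible priors with evidences $Z,Z'$ and posteriors $P,P'$. Under Assumption~\ref{as:1},
\begin{align}
d_{TV}(P,P')&\le\frac{C}{Z}\,d_{TV}(\mu,\mu'),\label{eq:TV}\\
d_H(P,P')&\le\sqrt{\frac{2C}{Z+Z'}}\;d_H(\mu,\mu')\le\sqrt{\frac{2C}{Z}}\;d_H(\mu,\mu').\label{eq:H}
\end{align}
Under Assumption~\ref{as:2},
\begin{equation}\label{eq:W}
W_1(P,P')\le\frac{D\Lambda+aC}{Z}\,W_1(\mu,\mu').
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
In \eqref{eq:bayes}, the evidence only multiplies a posterior mean, and we are free to choose the test function. For TV and $W_1$ we make the mean under $P'$ zero, so that $Z'$ disappears. For the Hellinger distance we use two functions with equal means, one under $P$ and one under $P'$, so that the evidences enter only through $Z+Z'$.
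\end{remark}

\subsection{Learning error bounds}
We now restore the step index on $F$, $Z$, $C$, $\Lambda$, and $a$. Let $Q_0=P_0$, and write $\varepsilon_j=d(Q_j^*,Q_j)$ for the error introduced at step $j$.

\begin{theorem}[\textbf{Learning error}]\label{thm:error}
Suppose that, at each step $i\le k$, the priors $P_{i-1}$ and $Q_{i-1}$ are admissible and the assumption of Theorem~\ref{thm:main} for the distance $d$ holds. Put $\zeta_i=Z_i(P_{i-1})\vee Z_i(Q_{i-1})$. Then
\[
d(P_k,Q_k)\le\varepsilon_k+\kappa\sum_{j=1}^{k-1}\varepsilon_j\prod_{i=j+1}^kK_i,
\qquad
(\kappa,K_i)=
\begin{cases}
(1,\ C_i/\zeta_i), & d=d_{TV},\\
(\sqrt2,\ \sqrt{C_i/\zeta_i}), & d=d_H,\\
(1,\ (D\Lambda_i+a_iC_i)/\zeta_i), & d=W_1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:error}.
\end{proof}

The bound stays valid if $\zeta_i$ is replaced by either evidence. The product of $Z_i(P_{i-1})$ over $j<i\le k$ is the conditional density of $y_{j+1},\dots,y_k$ given $y_1,\dots,y_j$, so this choice implies the first set of bounds in \citet[Theorem~16]{WG}. The choice $Z_i(Q_{i-1})$ implies the second set. In both, the Hellinger factor $2^{k-j}$ is replaced by $\sqrt2$.

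\section{Illustrative examples}\label{sec:examples}
Two inverse problems show that the constants in Theorem~\ref{thm:main} are sharp.

\paragraph{Total variation and Hellinger distances}
Let $E=\{0,1,2\}$, $h(0)=0$, and $h(1)=h(2)=1$. For $0<\eta\le\theta<1$, take
\[
\mu=(1-\theta)\delta_0+\theta\delta_1,\qquad \mu'=(1-\eta)\delta_0+\eta\delta_2.
\]
Then $C=1$, $Z=\theta$, and $Z'=\eta$. The posteriors $\delta_1$ and $\delta_2$ are at distance $1$ in both metrics, while
\[
d_{TV}(\mu,\mu')=\theta,\qquad d_H^2(\mu,\mu')=1-\sqrt{(1-\theta)(1-\eta)}.
\]
Thus \eqref{eq:TV} is an equality, and so is the first inequality of \eqref{eq:H} when $\eta=\theta$. As $\eta\to0$, the ratio $Z\,d_H^2(P,P')/d_H^2(\mu,\mu')$ tends to $1+\sqrt{1-\theta}$, which approaches $2$ as $\theta\to0$. The $2$ in $\sqrt{2C/Z}$ therefore cannot be lowered.

\paragraph{Wasserstein distance}
Fix $C,D,\Lambda>0$. On $E=[0,D]$, let
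\[
h(x)=\bigl(C-\Lambda(D-x)\bigr)\vee\tfrac C2,\qquad \mu_x=(1-\theta)\delta_0+\theta\delta_x.
\]
Then $W_1(\mu_D,\mu_x)=\theta(D-x)$ and $Z=Z(\mu_D)\ge C/2$. The mean of $F\mu_x$ and its left derivative at $D$ are
\[
M(x)=\frac{\theta xh(x)}{(1-\theta)h(0)+\theta h(x)},\qquad
M'(D)=\frac\theta Z\Bigl(C+D\Lambda-\frac{\theta CD\Lambda}{Z}\Bigr).
\]
Since $W_1(F\mu_D,F\mu_x)\ge M(D)-M(x)$, every Lipschitz constant of $F$ at $\mu_D$ is at least $M'(D)/\theta\ge(C+(1-2\theta)D\Lambda)/Z$. Letting $\theta\to0$ shows that the numerator $D\Lambda+C$ in \eqref{eq:W} cannot be lowered.

\section{Conclusions}\label{sec:conclusions}
The stability theorem of Wang and Gorodetsky follows from Bayes' rule in the form \eqref{eq:bayes} and a suitable choice of test functions. The usual comparison of the two evidences can be omitted. Omitting it shortens the proof and, for inverse problems, makes the constants optimal.

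\appendix

\section{Comparison with the results in \citet{WG}}\label{app:compare}

\paragraph{Hypotheses}
Every prior admissible in their sense is admissible in ours. Their Assumptions IP.1, SE.1, and PS.1 are exactly Assumption~\ref{as:1} in the three problems, with $C=C_h$, $C_{Th}$, and $\tilde C_{Th}$.

For $W_1$, their Assumption IP-SE-PS.4 is $D<\infty$. Their Assumptions IP.2, SE.2, and PS.2 require
\[
\int\Lip\bigl(\ell(\xi,\cdot)\bigr)\,m(d\xi)<\infty,
\]
and they denote this integral by $\|h\|_{\mathrm{Lip}}$, $C^*_{Th}$, and $\tilde C^*_{Th}$, respectively. It is a valid choice of $\Lambda$. The condition on $\Phi$ holds with $a=1$ in IP and with $a=0$ in SE. In PS it holds with $a=1$, because their Assumption PS.3 is the inequality $d_E((\xi,w),(\xi,w'))\le d_E((x,w),(x',w'))$.

\paragraph{Constants}
With these identifications, their nine constants reduce to three expressions.
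\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Distance & Theorem~\ref{thm:main} & \citet{WG}\\ \hline
$d_{TV}$ & $C/Z$ & $C/Z$\\ \hline
$d_H$ & $\sqrt{2C/Z}$ & $2\sqrt{C/Z}$\\ \hline
$W_1$ & $(D\Lambda+aC)/Z$ & $(2D\Lambda+aC)/Z$\\ \hline
\end{tabular}
\end{center}

\paragraph{Proofs}
The operator $L$ removes the repetition across problems, but the proof also has fewer steps within each problem. The earlier Hellinger argument bounds a distance between unnormalized posteriors, then bounds $|\sqrt Z-\sqrt{Z'}|$, and then combines the two in a normalization lemma. Here one application of the arithmetic--geometric mean inequality replaces all three steps. The earlier Wasserstein argument needs a splitting, a product estimate, a Lipschitz bound on the evidence, and a bound on the remainder term. Here only the product estimate is left.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

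Under either assumption $g\le C<\infty$, by Remark~\ref{rem:C}. Let $f$ be bounded and put $\varphi=f-P'(f)$. By \eqref{eq:bayes}, $\mu(L\varphi)=ZP(\varphi)$ and $\mu'(L\varphi)=Z'P'(\varphi)=0$. Therefore
\begin{equation}\label{eq:center}
Z\,\bigl(P(f)-P'(f)\bigr)=(\mu-\mu')(L\varphi).
\end{equation}

\subsection{Total variation distance}
Take $f=1_A$ and put $c=P'(A)$. Then $-c\le\varphi\le1-c$, so $-cC\le L\varphi\le(1-c)C$. The positive and negative parts of $\mu-\mu'$ each have mass $d_{TV}(\mu,\mu')$. Hence the right side of \eqref{eq:center} is at most
\[
\bigl((1-c)C+cC\bigr)\,d_{TV}(\mu,\mu')=C\,d_{TV}(\mu,\mu').
\]
Taking the supremum over $A$ gives \eqref{eq:TV}.

\subsection{Hellinger distance}
Let $p,p'$ be densities of $\mu,\mu'$ with respect to $\nu=\mu+\mu'$. Let $r,r'\ge0$ be densities of $P,P'$ with respect to $P+P'$, chosen so that $r+r'=1$. Put $u=\sqrt{r'/r}\in[0,\infty]$ and $\beta=B(P,P')$. Since $ru=r'/u=\sqrt{rr'}$, we have
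\[
P(u)=P'(1/u)=\beta.
\]
By the arithmetic--geometric mean inequality, for all $z,x\in E$,
\[
2\sqrt{p(z)p'(z)}\le p(z)\,u(x)+p'(z)/u(x).
\]
(If $u(x)$ is $0$ or $\infty$, either the left side vanishes or the right side is infinite.) Set $x=\Phi(\xi,z)$, integrate against $\ell(\xi,z)\,m(d\xi)\,\nu(dz)$, and apply \eqref{eq:bayes}:
\begin{equation}\label{eq:amgm}
2\,\nu\bigl(g\sqrt{pp'}\bigr)\le\mu(Lu)+\mu'\bigl(L(1/u)\bigr)=Z\,P(u)+Z'P'(1/u)=(Z+Z')\,\beta.
\end{equation}
Subtracting this from $\nu(gp+gp')=Z+Z'$ gives
\[
(Z+Z')(1-\beta)\le\nu\bigl(g\,(\sqrt p-\sqrt{p'})^2\bigr)\le2C\,d_H^2(\mu,\mu').
\]
As $1-\beta=d_H^2(P,P')$, this proves \eqref{eq:H}.

\subsection{$1$-Wasserstein distance}
Take $f$ with $\Lip(f)\le1$. Then $\Lip(\varphi)\le1$ and $|\varphi(x)|\le\int|f(x)-f(x')|\,P'(dx')\le D$. By Assumption~\ref{as:2},
\begin{align}
|L\varphi(z)-L\varphi(z')|
&\le\int\Bigl(D\,|\ell(\xi,z)-\ell(\xi,z')|+\ell(\xi,z')\,d_E\bigl(\Phi(\xi,z),\Phi(\xi,z')\bigr)\Bigr)m(d\xi)\nonumber\\
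&\le(D\Lambda+aC)\,d_E(z,z').\label{eq:product}
\end{align}
By \eqref{eq:KR}, the right side of \eqref{eq:center} is thus at most $(D\Lambda+aC)\,W_1(\mu,\mu')$. Taking the supremum over $f$ gives \eqref{eq:W}. \qed

\section{Proof of Theorem~\ref{thm:error}}\label{app:error}

For the Hellinger case we use the sine distance $s=\sqrt{1-B^2}$. Since $s^2=(1+B)\,d_H^2$, we have $d_H\le s\le\sqrt2\,d_H$. Expanding the square shows that
\[
s(\mu,\mu')=\min_{t\in\mathbb R}\bigl\|\sqrt p-t\sqrt{p'}\bigr\|_{L^2(\nu)},
\]
with the minimum attained at $t=B(\mu,\mu')\in[0,1]$. For three measures with densities $p_1,p_2,p_3$ and pairwise affinities $B_{ij}$, this gives the triangle inequality
\[
s_{13}\le\|\sqrt{p_1}-B_{12}B_{23}\sqrt{p_3}\|\le s_{12}+B_{12}\,s_{23}\le s_{12}+s_{23}.
\]

Next, repeat the derivation of \eqref{eq:amgm} with $u\sqrt{Z'/Z}$ in place of $u$. The result is $\nu(g\sqrt{pp'})\le\beta\sqrt{ZZ'}$. With $b=B(\mu,\mu')$, it follows that
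\begin{align*}
C(1-b^2)\ge\nu\bigl(g\,(\sqrt p-b\sqrt{p'})^2\bigr)
&\ge Z-2b\beta\sqrt{ZZ'}+b^2Z'\\
&=Z(1-\beta^2)+\bigl(\beta\sqrt Z-b\sqrt{Z'}\bigr)^2.
\end{align*}
Hence
\begin{equation}\label{eq:sine}
s(P,P')\le\sqrt{C/Z}\;s(\mu,\mu').
\end{equation}

Now let $\tilde d=s$ if $d=d_H$, and $\tilde d=d$ otherwise, so that $d\le\tilde d\le\kappa d$. By symmetry, \eqref{eq:TV}, \eqref{eq:W}, and \eqref{eq:sine} hold with $Z\vee Z'$ in place of $Z$. The numbers $e_i=\tilde d(P_i,Q_i^*)$ therefore satisfy $e_1=0$ and
\[
e_i\le K_i\,\tilde d(P_{i-1},Q_{i-1})\le K_i\,(e_{i-1}+\kappa\,\varepsilon_{i-1}),\qquad 2\le i\le k.
\]
Iterating gives $e_k\le\kappa\sum_{j<k}\varepsilon_j\prod_{i=j+1}^kK_i$. The theorem follows because $d(P_k,Q_k)\le e_k+\varepsilon_k$. \qed

\end{document}
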